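# On the Stability of Multi-modal and Single-modal Contrastive Learning under Stop-Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning is often trained, and often analyzed, with a stop-gradient on the keys. With two modalities, each encoder then descends only its own half of the CLIP loss. The optimal encoders remain fixed points, and we ask whether training can still converge to them. We answer this for data with $m\ge3$ binary attributes whose correlations across the two views are $\cos\theta_1,\dots,\cos\theta_m$. Single-modal training is stable at the optimum when every three of the $\theta_a$ are the *sides* of a spherical triangle. Multi-modal training is stable at the same optimum when every three are the *angles* of a spherical triangle. Both conditions are sharp. For a common correlation $\rho$, single-modal training is therefore always stable, while multi-modal training converges to a global minimizer with probability zero once $\rho>1/2$. For $\rho$ near one, multi-modal training started arbitrarily close to the optimum can reach retrieval error $1-2^{-\lfloor m/3\rfloor}$. The instability disappears when the stop-gradient is removed. It also occurs with momentum encoders, ReLU encoders and normalized embeddings.

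## 1 Introduction

Multi-modal contrastive learning, as in CLIP [2], trains two encoders on the sum of two losses. In one loss an image is the query and captions are the keys, and in the other the roles are reversed. A common variant sends no gradient through the keys. This happens whenever the keys come from a queue or a momentum encoder, as in MoCo [3] and ALBEF [4].

The stop-gradient is also convenient for theory. Huang et al. [1] use it in their comparison of single-modal and multi-modal contrastive learning. For data with one binary label, they find that both methods minimize the training loss, and that a second modality of high quality improves the learned features.

In the multi-modal objective of [1], however, the first encoder is trained only by the first loss and the second encoder only by the second. Training is a game between the encoders. This raises a question that, to our knowledge, has not been studied: *can two encoders trained in this way hold on to the optimal representation, and does better alignment between the modalities make that easier?*

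We keep the two-sided loss, the inner-product similarity and the stop-gradient of [1], and we replace the single label by $m$ binary attributes. The encoders can represent the optimal similarity exactly, and we train on the population loss. Any failure is thus a failure of the training rule. Our contributions are as follows.

- We find the **exact stability threshold** of both methods. Although the encoders have exponentially many parameters, each threshold is one linear inequality in three angles.
- We show that **better alignment destabilizes multi-modal training**. With equal correlations above $1/2$, almost no trajectory converges to any global minimizer. On the same pairs, single-modal training is locally convergent, and so is multi-modal training without the stop-gradient.
- We show that **the damage can be large**. The instability can take retrieval from perfect to almost always wrong.

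## 2 Related Work

**Training Dynamics of Contrastive Learning.** Wen and Li [5] analyze single-modal ReLU encoders with a stop-gradient. The closest work to ours is [1], which introduces the multi-modal objective studied here. Ren and Li [6] and Nakada et al. [7] analyze multi-modal learning with linear encoders. Our unstable directions are quadratic in the attributes and involve several of them, so they are absent both for linear encoders and for a single label. Cai et al. [8] compare the single-modal and multi-modal energy landscapes. The effect we find is not a property of the landscape, since it vanishes under the full gradient.

**Optimal Contrastive Representations.** It is well known that the optimal similarity is a log density ratio [9]. For the two-sided loss it is unique up to a constant [11], and in suitable models this identifies the latent variables up to a linear map [10]. Our Lemma B.1 is an instance of these facts. Our question is whether training can reach these representations.

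**Stop-Gradient as a Dynamical System.** In non-contrastive learning, the stop-gradient is known for preventing collapse [13]. Ponce et al. [14] prove that the resulting dynamics is in general not a gradient flow, and that for linear encoders its equilibria are in general asymptotically stable. Outside representation learning, semi-gradient methods can diverge [15], and gradient play can avoid Nash equilibria [16]. We show that such a failure occurs at the global optimum of a realizable contrastive problem, and we locate its threshold. We use standard Fourier analysis on the hypercube [18] and the principle that unstable fixed points are almost surely avoided [17].

## 3 Problem Setting

**Notation.** Let $\Omega=\{\pm1\}^m$, and let $\odot$ be the entrywise product. For $S\subseteq[m]$, write $\chi_S(x)=\prod_{a\in S}x_a$ and $\rho_S=\prod_{a\in S}\rho_a$. The functions $e_a\chi_S$ form an orthonormal basis of the maps $\Omega\to\mathbb R^m$. We call $|S|$ the degree of $e_a\chi_S$.

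**Data Model.** A label vector $y$ is uniform on $\Omega$. The two views are $x=y\odot\xi$ and $z=y\odot\tilde\xi$. The entries of $\xi,\tilde\xi$ are independent random signs, independent of $y$, with positive means $\mu_a,\tilde\mu_a$. These means measure the quality of the views.

Put $\rho_a=\mu_a\tilde\mu_a$. Then $z=x\odot\varepsilon$, where the $\varepsilon_a$ are independent signs with means $\rho_a$, independent of $x$. Define
$$\theta_a=\arccos\rho_a,\quad \kappa_a=\operatorname{artanh}\rho_a,\quad \Gamma=\operatorname{diag}(\kappa_a),\quad D=\operatorname{diag}(1-\rho_a^2).$$
The law of $(x,z)$ is symmetric, and $p(z\mid x)\propto\exp(x^\top\Gamma z)$.

### 3.1 Single-modal Contrastive Learning

An encoder is a linear readout of fixed features,
$$h(x)=\sum_{S\subseteq[m]}\sqrt{\lambda_S}\,\chi_S(x)\,w_S,\qquad w_S\in\mathbb R^m .$$
Constant $\lambda_S$ gives a lookup table. Other choices cover every strictly positive definite dot-product kernel on $\Omega$. Let $\Lambda$ be the operator $\chi_S\mapsto\lambda_S\chi_S$.

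For a query encoder $h$ and a key encoder $g$, set $\mathrm{Sim}(x,z)=\langle h(x),g(z)\rangle$, with the temperature absorbed into the encoders. The loss is
$$\ell(h,g)=-\mathbb E\,\mathrm{Sim}(x,z)+\mathbb E_x\log\mathbb E_{z'}\,e^{\mathrm{Sim}(x,z')},$$
where $z'$ is uniform and independent of $x$. Up to a constant, this is the usual contrastive loss in the limit of many samples and negatives [12]. With $q(z\mid x)\propto e^{\mathrm{Sim}(x,z)}$, its negative gradient in the function $h$ is
$$R(h,g)(x)=\sum_z\big(p(z\mid x)-q(z\mid x)\big)\,g(z).\tag{1}$$

In single-modal learning, $z$ is an augmentation of $x$ and one encoder serves both. The objective is $L=\ell(h,\mathrm{sg}(h))$, where $\mathrm{sg}$ is the stop-gradient. Gradient descent on the weights $w_S$ reads
$$h\leftarrow h+\eta\Lambda R(h,h).\tag{2}$$
The global minimizers are $h(x)=Ax$ with $A^\top A=\Gamma$ (Lemma B.1).

### 3.2 Multi-modal Contrastive Learning

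The second modality has its own encoder $g$, with coefficients $\tilde\lambda_S$. As in [1], the objective is $L=\ell(h,\mathrm{sg}(g))+\ell(g,\mathrm{sg}(h))$. The simultaneous update is
$$h\leftarrow h+\eta\Lambda R(h,g),\qquad g\leftarrow g+\eta\tilde\Lambda R(g,h).\tag{3}$$
We write $L^*$ for the minimum of $L$. The global minimizers are $h(x)=Ax$, $g(z)=Bz$ with $A^\top B=\Gamma$ (Lemma B.1).

We call a minimizer *regular* if $A^\top A$ commutes with $D$. This means that attributes with different correlations are embedded along orthogonal directions. Every minimizer with $h=g$ is regular. If the $\rho_a$ are all equal, every minimizer is regular.

### 3.3 Downstream Task Evaluation

We evaluate by cross-modal retrieval. The most likely partner of a query $x$ is $z=x$. Let $\mathrm{Err}(h,g)$ be the fraction of $x\in\Omega$ for which some $z$ has $\mathrm{Sim}(x,z)>\mathrm{Sim}(x,x)$. Every global minimizer has $\mathrm{Err}=0$.

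## 4 Main Results

**Assumption 4.1.** (1) The number of attributes and the embedding dimension both equal $m\ge3$. (2) $1>\rho_1\ge\dots\ge\rho_m>0$, so that $0<\theta_1\le\dots\le\theta_m<\pi/2$. (3) All $\lambda_S$ and $\tilde\lambda_S$ are positive.

The dimension in (1) is the smallest that can represent the optimal similarity. Condition (2) makes that similarity finite. Condition (3) lets the encoders represent every function, and it allows any ratio between their learning rates.

We use two notions of stability.

- A global minimizer is **attracting** if, for all sufficiently small $\eta$, every trajectory that starts close enough to it stays close and converges geometrically to a global minimizer.
- A set of minimizers is **avoided** if, for all sufficiently small $\eta$, the initializations from which training converges to a point of the set have Lebesgue measure zero. Such convergence has probability zero under Gaussian initialization of any scale.

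**Theorem 4.2 (Single-Modal Contrastive Learning).** *Under Assumption 4.1, the update (2) satisfies the following.*

1. *If $\theta_m<\theta_1+\theta_2$, every global minimizer is attracting.*
2. *If $\theta_m>\theta_1+\theta_2$, the set of global minimizers is avoided.*

The first condition says that every three of the $\theta_a$ are the sides of a spherical triangle. A shared encoder loses stability only when the attributes are of very unequal quality.

**Theorem 4.3 (Multi-Modal Contrastive Learning).** *Under Assumption 4.1, the update (3) satisfies the following.*

1. *If $\theta_1+\theta_2+\theta_3>\pi$, every regular minimizer is attracting.*
2. *If $\theta_1+\theta_2+\theta_3<\pi$, the set of regular minimizers is avoided.*

Here the first condition says that every three of the $\theta_a$ are the angles of a spherical triangle. It implies $\theta_1+\theta_2>\pi/2>\theta_m$, so it is stronger than the single-modal condition. Improving either modality decreases the angles and moves training toward instability. Neither threshold depends on the kernels or on the ratio of the learning rates.

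**Corollary 4.4 (Equal correlations).** *Suppose also that $\rho_a=\rho$ for all $a$.*

1. *In single-modal learning, every global minimizer is attracting for every $\rho\in(0,1)$.*
2. *In multi-modal learning, every global minimizer is attracting if $\rho<1/2$, and the set of all global minimizers is avoided if $\rho>1/2$.*
3. *Let $\rho>1/2$. For every radius $C$ and all sufficiently small $\eta$, there is $c>0$ such that almost every trajectory of (3) satisfies*
$$\limsup_t\|(h_t,g_t)\|>C\qquad\text{or}\qquad\limsup_t L(h_t,g_t)\ge L^*+c.$$

Thus multi-modal training loses the optimum once the two views disagree on each attribute less than a quarter of the time. The next result shows how far from the optimum it can go.

**Theorem 4.5 (Downstream failure).** *There is an absolute constant $\rho_0<1$ with the following property. Let $\rho_a=\rho\in(\rho_0,1)$, $\kappa=\operatorname{artanh}\rho$, $\lambda_S=\tilde\lambda_S=1$ and $k=\lfloor m/3\rfloor\ge1$. Every neighborhood of the minimizer $h(x)=g(x)=\sqrt\kappa\,x$ contains an initialization from which the continuous-time limit of (3) satisfies*
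$$\mathrm{Err}\ge1-2^{-k}\qquad\text{and}\qquad L>L^*+k$$
*at arbitrarily large times. The neighborhood also contains a nonempty open set of initializations from which (3), with sufficiently small $\eta$, reaches such a state.*

Finally, we examine which parts of the setup matter. A fixed point is *linearly unstable* if the Jacobian of the update has a real eigenvalue greater than one for every $\eta>0$.

**Proposition 4.6 (Variants).**

1. *(No stop-gradient.) Under Assumption 4.1 and the full gradient of $L$, every global minimizer of either method is attracting.*
2. *(Momentum encoders.) In the setting of Theorem 4.3(2), compute the keys with moving averages of the encoders, at any rate $\nu\in(0,1]$. Every regular minimizer is linearly unstable.*
3. *(ReLU encoders.) Use one-layer ReLU encoders with $2m$ neurons, and present the points of $\Omega$ as orthonormal inputs. For all $m\ge2$ and all $\rho_a\in(0,1)$, multi-modal training is linearly unstable at the global minimizer whose neuron $(a,s)$, $s=\pm1$, has pre-activation $\sqrt{2\kappa_a}\,s\,x_a$ in both encoders.*
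4. *(Normalized embeddings.) Use lookup tables and cosine similarity at inverse temperature $\sum_a\kappa_a$. Let three attributes have correlation $0.9$ and nine have correlation $0.1$. Multi-modal training is linearly unstable at the global minimizer $h=g=\Gamma^{1/2}x$, with or without momentum encoders.*

## 5 Proof Roadmap

### 5.1 Proof Sketch for Single-Modal Contrastive Learning

Both analyses rest on one operator. If the keys are slightly perturbed by $f$, the best response of the queries is $-Nf$ to first order, in the coordinates of Lemma 5.1, where
$$N(e_a\chi_S)=\sum_{b\in S}\rho_{S\setminus b}\;e_b\,x_a\chi_{S\setminus b}.\tag{4}$$

**Lemma 5.1 (Linearization).** *At a global minimizer, the Jacobian of the update is similar to $I-\eta J$ with $J=PH$. For (2),*
$$P=\Lambda\otimes\Gamma D,\qquad H=I+N.$$
*For (3),*
$$P=\begin{pmatrix}\Lambda\otimes B^\top BD&0\\0&\tilde\Lambda\otimes A^\top AD\end{pmatrix},\qquad H=\begin{pmatrix}I&N\\N&I\end{pmatrix}.$$

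The operator $N$ is not symmetric. It is, however, triangular with respect to degree, and its diagonal blocks are symmetric. For $T\subseteq[m]$, let $N_T$ be the $T\times T$ matrix with zero diagonal and
$$(N_T)_{ab}=\rho_{T\setminus\{a,b\}}\qquad(a\ne b).$$

**Lemma 5.2 (Reduction to small matrices).** *At a single-modal minimizer, $J$ has real spectrum. It has as many negative eigenvalues as the matrices $I+N_T$, $|T|\ge3$, have in total. If these matrices are nonsingular, the algebraic multiplicity of $0$ equals the dimension of the set of minimizers.*

*The same holds at a regular multi-modal minimizer, with both families $I+N_T$ and $I-N_T$.*

There are exponentially many sets $T$. The next lemma shows that the triples decide the outcome.

**Lemma 5.3.** *If $\theta_m<\theta_1+\theta_2$, then $I+N_T\succ0$ whenever $|T|\ge3$. If $\theta_m>\theta_1+\theta_2$, then $I+N_{\{1,2,m\}}$ has a negative eigenvalue.*

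Lemmas B.2 and B.3 turn these spectral facts into statements about the nonlinear dynamics.

### 5.2 Proof Sketch for Multi-Modal Contrastive Learning

Two encoders can be perturbed in opposite directions, and this brings in the matrices $I-N_T$.

To see the mechanism, take equal correlations and let $f=\nabla(x_1x_2x_3)$, so that $Nf=2\rho f$. If the second encoder errs by a small multiple of $f$, the first compensates with $-2\rho$ times that error. The second responds with $4\rho^2$ times its original error. For $\rho>1/2$, each encoder overcorrects for the other. In a shared encoder the response acts on the error that caused it, so the same gain is a restoring force.

**Lemma 5.4.** *If $\theta_1+\theta_2+\theta_3>\pi$, then $\|N_T\|<1$ whenever $|T|\ge3$. If $\theta_1+\theta_2+\theta_3<\pi$, then $I-N_{\{1,2,3\}}$ has a negative eigenvalue.*

For Theorem 4.5, we observe that the unstable direction lies in a plane that is invariant under the nonlinear flow. In this plane, we identify a sector of correct retrieval that contains no equilibrium with $h\ne g$. The Poincaré–Bendixson theorem then forces the trajectory out of the sector.

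## 6 Examples

For $m=3$, stability is decided by the signs of
$$\det(I\pm N_{[3]})=1-\rho_1^2-\rho_2^2-\rho_3^2\pm2\rho_1\rho_2\rho_3 .$$
The table gives exact values for the three possible regimes at the minimizer $h=g=\Gamma^{1/2}x$.

| $(\rho_1,\rho_2,\rho_3)$ | $\det(I+N_{[3]})$ | $\det(I-N_{[3]})$ | Single-modal | Multi-modal |
|---|---|---|---|---|
| $(0.4,0.4,0.4)$ | $0.648$ | $0.392$ | stable | stable |
| $(0.6,0.6,0.6)$ | $0.352$ | $-0.512$ | stable | unstable |
| $(0.9,0.9,0.3)$ | $-0.224$ | $-1.196$ | unstable | unstable |

## 7 Conclusions

Under a stop-gradient, single-modal and multi-modal contrastive learning differ in optimization even when they see the same pairs and share the same optimal similarity. A shared encoder is stable when the attributes are of comparable quality. Two encoders are stable at that optimum only when the modalities are weakly aligned. The stop-gradient therefore cannot in general be treated as a harmless simplification of the CLIP objective.

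# Appendix

## A Limitations

We study the population loss with negatives drawn independently of the label. The theorems of [1] concern a finite sample, one label and negatives from the opposite class, so our results do not contradict them.

Our convergence statements are local, and we do not treat equality in the thresholds. For unequal correlations, Theorem 4.3 covers only regular minimizers. Wider embeddings have additional minimizers, which we do not classify, although padding our minimizers with zeros preserves their unstable eigenvalues.

Theorem 4.5 concerns particular initializations and does not describe the limit of a typical one. Parts (3) and (4) of Proposition 4.6 concern the stated minimizers, and part (4) is a single example. We report no experiments.

## B Preliminary Lemmas

**Lemma B.1.** *The global minimizers are those given in Section 3. They are fixed points of the updates. They form a closed smooth manifold, of dimension $m(m-1)/2$ in the single-modal case and $m^2$ in the multi-modal case.*

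*Proof.* Since $\ell=-\mathbb E\log(2^mq(z\mid x))$, we have
$$\ell(h,g)=-I(x;z)+\mathbb E_x\,\mathrm{KL}\big(p(\cdot\mid x)\,\|\,q(\cdot\mid x)\big).\tag{5}$$
The divergence vanishes exactly when $\mathrm{Sim}(x,z)-x^\top\Gamma z$ depends only on $x$. This is attained by $h=g=\Gamma^{1/2}x$. At a minimizer the difference also depends only on $z$, by the second loss or by the symmetry of $\mathrm{Sim}$. So it is a constant $c$.

If $c\ne0$, the $\Omega\times\Omega$ matrix $x^\top\Gamma z+c$ has rank $m+1$. Since $\mathrm{Sim}$ has rank at most $m$, we get $c=0$. The $m$ coordinates of $h$ must then span the column space of $\mathrm{Sim}$, which is the space of linear functions. The same applies to $g$. Hence $h=Ax$, $g=Bz$ and $A^\top B=\Gamma$.

These solutions are parametrized by $GL(m)$, or by $O(m)$ when $A=B$. At each of them $q=p$, so $R=0$. ∎

The next two lemmas are versions of classical facts about smooth maps. We include proofs because our fixed points are not isolated.

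**Lemma B.2.** *Let $\Phi$ be smooth, let $\mathcal M$ be a manifold of fixed points, and let $w^*\in\mathcal M$. Suppose that $\Phi'(w^*)$ has the eigenvalue $1$ with algebraic multiplicity $\dim\mathcal M$, and that its other eigenvalues have modulus less than $1$. Then orbits that start near $w^*$ stay near it and converge geometrically to a point of $\mathcal M$.*

*Proof.* Take local coordinates $(s,e)$ centered at $w^*$ with $\mathcal M=\{e=0\}$. Since $\Phi(s,0)=(s,0)$,
$$\Phi(s,e)=\big(s+O(\|e\|),\;E(s,e)\,e\big)$$
for a continuous matrix $E$. The eigenvalues of $E(0,0)$ are the eigenvalues of $\Phi'(w^*)$ other than $1$. In a suitable norm, therefore, $\|E\|\le\gamma<1$ near the origin. While the orbit stays there, $\|e_t\|\le\gamma^t\|e_0\|$, and $s_t$ moves by $O(\|e_0\|)$ in total. An orbit that starts close enough never leaves, and it converges geometrically. ∎

**Lemma B.3.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be real analytic with $\det\Phi'\not\equiv0$.*

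1. *Let $\mathcal C$ be a compact set of fixed points, and let $\gamma>1$. Suppose that for each $p\in\mathcal C$, the matrix $\Phi'(p)$ has an eigenvalue of modulus greater than $\gamma$ and none of modulus $\gamma$. Then $\mathcal C$ has a neighborhood $U$ such that almost every orbit lies outside $U$ infinitely often.*
2. *Almost no orbit converges to a fixed point at which $\Phi'$ has spectral radius greater than $1$.*

*Proof.* (1) We use an invariant cone argument. For $p\in\mathcal C$, put $M=\Phi'(p)/\gamma$. Let $\Pi_u,\Pi_s$ be its spectral projections for the outside and the inside of the unit circle. Inverting $M$ on the range of $\Pi_u$, define
$$Q_p(v)=\sum_{i\ge1}\|M^{-i}\Pi_uv\|^2-\sum_{i\ge0}\|M^i\Pi_sv\|^2 .$$
The spectrum of $M$ stays away from the unit circle uniformly on $\mathcal C$. By the resolvent integral, the series converge uniformly and $Q_p$ is continuous in $p$. The cone $\{Q_p>0\}$ is open and nonempty. Moreover,
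$$Q_p(Mv)-Q_p(v)=\|\Pi_uv\|^2+\|\Pi_sv\|^2\ge\tfrac12\|v\|^2 .$$
By compactness, there is $r>0$ such that
$$Q_{p'}\big(\Phi(w)-\Phi(w')\big)\ge\gamma^2Q_p(w-w')+\tfrac14\|w-w'\|^2\tag{6}$$
whenever $p,p'\in\mathcal C$ and $w,w',p'$ lie within $2r$ of $p$.

Let $U$ be the closed $\delta$-neighborhood of $\mathcal C$, and let $p(w)$ be a nearest point of $\mathcal C$ to $w$. On $U$, both $\Phi(w)-w$ and $p(\Phi(w))-p(w)$ are $O(\delta)$. Consider two orbits $w_t,w_t'$ that stay in $U$. Put $v_t=w_t-w_t'$ and $Q_t=Q_{p(w_t)}(v_t)$. For small $\delta$, the bound $\|v_t\|\le r$ implies that (6) applies and that
$$|Q_{t+1}-Q_t|\le r^2/16,\qquad\|v_{t+1}-v_t\|\le r/2 .$$
If also $Q_t>0$, then (6) gives $Q_{t+1}\ge\gamma^2Q_t$ and $\|v_t\|\le r/2$, hence $\|v_{t+1}\|\le r$. By induction, $Q_t$ would be unbounded while $v_t$ stays bounded, which is impossible.

Let $Z$ be the closed set of points whose orbits stay in $U$. We have shown that at each of its points, $Z$ misses a truncated open cone with vertex at that point. So $Z$ has no density points and is null. Off the closed null set $\{\det\Phi'=0\}$, the map $\Phi$ is a local diffeomorphism, so preimages of null sets are null. Hence $\bigcup_t\Phi^{-t}(Z)$ is null.

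(2) At such a fixed point, choose $\gamma>1$ below the spectral radius and different from the modulus of every eigenvalue. By continuity, (1) applies to a compact neighborhood of the point within the set of fixed points. Countably many of these neighborhoods cover all such points. ∎

**Proof of Lemma 5.1.** Perturb a minimizer by $(\delta h,\delta g)$. Use the coordinates $f=B^\top\delta h$ and $\tilde f=A^\top\delta g$. To first order,
$$\delta\mathrm{Sim}(x,z)=\langle f(x),z\rangle+\langle x,\tilde f(z)\rangle.\tag{7}$$
Since $q=p$ at the minimizer, only the variation of $q$ contributes in (1). Therefore
$$\delta R(h,g)(x)=-B\operatorname{Cov}(z,\delta\mathrm{Sim}\mid x).$$
Given $x$, the $z_b$ are independent with means $\rho_bx_b$. So the first term of (7) contributes $Df(x)$ to the covariance. Also,
$$\operatorname{Cov}(z_b,\chi_S(z)\mid x)=\mathbf 1_{b\in S}\,(1-\rho_b^2)\,\rho_{S\setminus b}\,\chi_{S\setminus b}(x),$$
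so the second term contributes $D(N\tilde f)(x)$. The linearized update is
$$f\leftarrow f-\eta(\Lambda\otimes B^\top BD)(f+N\tilde f).$$
The update of $\tilde f$ is symmetric. For (2), set $A=B$ and $\tilde f=f$. ∎

**Proof of Lemma 5.2.** Let $|S|=j$, and consider (4) in two cases.

- If $a\in S$, the term $b=a$ equals $\rho_{S\setminus a}\,e_a\chi_S$. The other terms have degree $j-2$.
- If $a\notin S$, put $T=S\cup\{a\}$. Then $N(e_a\chi_{T\setminus a})=\sum_{b\in T}(N_T)_{ba}\,e_b\chi_{T\setminus b}$.

So $N$ is block triangular by degree. Its diagonal block $N_j$ is the direct sum of the scalars $\rho_{S\setminus a}$, for $a\in S$ and $|S|=j$, and the matrices $N_T$, for $|T|=j+1$. In particular, $N_j$ is symmetric.

The operator $P$ preserves degree. Hence the spectrum of $J$ is the union of the spectra of its diagonal blocks $P_jH_j$.

In the single-modal case, $P_j$ is symmetric positive definite. At a regular minimizer, $A^\top A$ commutes with $D$, and so does $B^\top B=\Gamma(A^\top A)^{-1}\Gamma$. Thus $P_j$ is symmetric positive definite there too. It follows that $P_jH_j$ is similar to $P_j^{1/2}H_jP_j^{1/2}$. By Sylvester's law, it has real eigenvalues with the same signs as those of $H_j$. In the multi-modal case, $H_j$ is orthogonally similar to $(I+N_j)\oplus(I-N_j)$.

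It remains to count. We have $N_0=0$. The block $N_1$ sends $e_ax_b$ to $e_bx_a$. So $I+N_1$ and $I-N_1$ are positive semidefinite, with nullities $m(m-1)/2$ and $m(m+1)/2$. The first nullity and the sum of the two match the dimensions in Lemma B.1. For $j\ge2$, the scalars $\rho_{S\setminus a}$ lie in $(0,1)$ and contribute only positive eigenvalues. What remains are the matrices with $|T|\ge3$. ∎

## C Single-modal Contrastive Learning: Proof of Theorem 4.2

**Proof of Lemma 5.3.** Relabel $T$ as $\{1,\dots,k\}$ with $\theta_1\le\dots\le\theta_k$. The hypothesis of the first claim then gives $\theta_k<\theta_1+\theta_2$.

*The case $k=3$.* The leading minors of orders one and two are positive, and
$$\det(I+N_T)=\big(\cos(\theta_2-\theta_1)-\cos\theta_3\big)\big(\cos\theta_3-\cos(\theta_1+\theta_2)\big).$$
The first factor is positive. The second has the sign of $\theta_1+\theta_2-\theta_3$. This proves the first claim for triples, and also the second claim.

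*The case $k\ge4$.* Put $t_a=\rho_T/\rho_a^2$ and $s_a=\sqrt{t_a}$. Then
$$I+N_T=\operatorname{diag}(1-t_a)+ss^\top .$$
For $a<k$ we have $t_a=(\rho_k/\rho_a)\,\rho_{T\setminus\{a,k\}}<1$. So the leading $(k-1)\times(k-1)$ block is positive definite. By the Sherman–Morrison formula, its Schur complement is
$$1-\frac{t_k\sigma}{1+\sigma},\qquad\text{where }\sigma=\sum_{a<k}\frac{t_a}{1-t_a}.$$
We must show that $(t_k-1)\sigma<1$. This is clear if $t_k\le1$, so assume $\Delta=1-1/t_k>0$.

Put $\omega_a=\tan^2\theta_a$. Then
$$\frac1{t_k}=\frac{\rho_k}{\rho_{T\setminus k}}\ge\frac{\rho_k}{\rho_1\rho_2}>\frac{\cos(\theta_1+\theta_2)}{\rho_1\rho_2}=1-\sqrt{\omega_1\omega_2},$$
so $\Delta<\sqrt{\omega_1\omega_2}$. For $a<k$,
$$\frac1{t_at_k}-1=\prod_{c\ne a,k}(1+\omega_c)-1\ge\omega_1+(k-3)\omega_2\ge(k-2)\sqrt{\omega_1\omega_2}>(k-2)\Delta .$$
Consequently,
$$\frac{(t_k-1)t_a}{1-t_a}=\frac{\Delta}{\frac1{t_at_k}-1+\Delta}<\frac1{k-1}.$$
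Summing over $a<k$ completes the proof. ∎

**Proof of Theorem 4.2.** In case (1), Lemmas 5.2 and 5.3 show that the nonzero eigenvalues of $J$ are positive. They also show that the multiplicity of $0$ is the dimension of the set of minimizers. For small $\eta$, Lemma B.2 applies.

In case (2), $J$ has a negative eigenvalue at every minimizer, so $I-\eta J$ has an eigenvalue greater than one. The update is analytic. Its Jacobian at the origin is $I+O(\eta)$, which is invertible for small $\eta$. Lemma B.3(2) applies. ∎

## D Multi-modal Contrastive Learning: Proofs of Theorems 4.3 and 4.5

### D.1 The Stability Threshold

**Proof of Lemma 5.4.** For a triple, labeled $\{1,2,3\}$, the leading minors of $I-N_T$ of orders one and two are positive, and
$$\det(I-N_T)=\sin^2\theta_1\sin^2\theta_2-(\rho_3+\rho_1\rho_2)^2 .$$
This has the sign of $\cos(\pi-\theta_1-\theta_2)-\cos\theta_3$, which is the sign of $\theta_1+\theta_2+\theta_3-\pi$. The second claim follows.

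Under the hypothesis of the first claim, every three angles sum to more than $\pi$. So $N_T\prec I$ for every triple. By concavity of the cosine on $[0,\pi/2]$, every three correlations also sum to less than $3/2$.

We now use induction on $k=|T|\ge4$. Padding the smaller matrices with zeros, we have
$$(k-2)N_T=\sum_{c\in T}\rho_c\,N_{T\setminus c}\preceq\operatorname{diag}\Big(\sum_{c\in T\setminus a}\rho_c\Big)_{a\in T}.$$
Each diagonal entry is less than $3/2+(k-4)<k-2$. Hence $N_T\prec I$. Since $N_T$ is symmetric with nonnegative entries, its norm equals its largest eigenvalue. ∎

**Proof of Theorem 4.3.** In case (1), Lemma 5.4 gives $I\pm N_T\succ0$ for all $|T|\ge3$. Lemmas 5.2 and B.2 then apply. In case (2), $J$ has a negative eigenvalue at every regular minimizer, and Lemma B.3(2) applies as in the proof of Theorem 4.2. ∎

**Proof of Corollary 4.4.** All angles equal $\theta=\arccos\rho$, and every minimizer is regular. We always have $\theta<2\theta$, and $3\theta<\pi$ holds exactly when $\rho>1/2$. This gives (1) and (2).

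For (3), let $\mathcal C$ be the compact set of minimizers of norm at most $C+1$. Enlarging $C$, we may assume it is nonempty. By Lemma 5.2, the number of negative eigenvalues of $J$ is positive and constant on $\mathcal C$. By continuity and compactness, these eigenvalues are at most $-c_0$ for some $c_0>0$. For small $\eta$, the spectrum of $I-\eta J$ therefore lies in $(0,1]\cup[1+\eta c_0,\infty)$ throughout $\mathcal C$.

Apply Lemma B.3(1) with $\gamma=1+\eta c_0/2$, and shrink $U$ to an open neighborhood. On the compact set $\{\|(h,g)\|\le C+1\}\setminus U$, we have $L\ge L^*+c$ for some $c>0$. Almost every trajectory with $\limsup\|(h_t,g_t)\|\le C$ visits this set infinitely often. ∎

### D.2 Downstream Task Performance

**Proof of Theorem 4.5.** The flow is $\dot h=R(h,g)$, $\dot g=R(g,h)$. It exists for all time because $R$ grows at most linearly. In Steps 1–3 we take $m=3$. Throughout, $\kappa$ is larger than a suitable absolute constant.

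*Step 1: an invariant plane.* Call $x$ even if $x_1x_2x_3=1$, and odd otherwise. Consider the encoders
$$h(x)=\begin{cases}\alpha x&x\text{ even}\\ \beta x&x\text{ odd,}\end{cases}\qquad g(z)=\begin{cases}\beta z&z\text{ even}\\ \alpha z&z\text{ odd.}\end{cases}$$
Let $x$ be even, and let $z$ be at Hamming distance $d=0,1,2,3$ from $x$. The similarities are
$$(3\alpha\beta,\ \alpha^2,\ -\alpha\beta,\ -3\alpha^2).\tag{8}$$
In (1), the probabilities $p,q$ and the coefficient of $z$ in $g(z)$ depend only on $d$. Hence $R(h,g)(x)=F(\alpha,\beta)\,x$, where
$$F(\alpha,\beta)=\tfrac13(\mathbb E_p-\mathbb E_q)\langle x,g(z)\rangle .$$
For odd $x$, the coefficient is $F(\beta,\alpha)$. The same holds for $R(g,h)$ with the parities exchanged. So the plane is invariant, and
$$\dot\alpha=F(\alpha,\beta),\qquad\dot\beta=F(\beta,\alpha).$$
Since $F(-\alpha,-\beta)=-F(\alpha,\beta)$, both lines $\alpha=\pm\beta$ are invariant. So is the region $\alpha>|\beta|$.

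For $\alpha,\beta>0$, put $u=\alpha\beta$ and $r=\alpha/\beta$. The entries of (8) are $u(3-\gamma_d)$, where
$$\gamma=(0,\ 3-r,\ 4,\ 3+3r).$$
The laws of $d$ under $p$ and $q$ are
$$p_d\propto\tbinom3d e^{-2\kappa d},\qquad q_d\propto\tbinom3d e^{-u\gamma_d}.$$
With $\Psi(u,r)=\mathbb E_q\gamma-\mathbb E_p\gamma$, the flow becomes
$$\dot\alpha=\tfrac13\beta\,\Psi(u,r),\qquad\dot\beta=\tfrac13\alpha\,\Psi(u,1/r).\tag{9}$$
Note that $\partial_u\Psi=-\operatorname{Var}_q\gamma<0$ and $\Psi(\kappa,1)=0$.

*Step 2: there is no equilibrium with $1<r\le3$.* Since $\Psi$ decreases in $u$, it suffices to find $\bar u$ with $\Psi(\bar u,r)>0>\Psi(\bar u,1/r)$.

For $1<r\le2$, take $\bar u=\kappa$. We show that $\Psi(\kappa,\cdot)$ is strictly increasing on $[1/2,2]$. With $\gamma'=(0,-1,0,3)$,
$$\partial_r\Psi(\kappa,r)=\mathbb E_q\gamma'-\mathbb E_p\gamma'-\kappa\operatorname{Cov}_q(\gamma,\gamma').$$
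On this interval, $1\le\gamma_1\le5/2$ and $\gamma_2,\gamma_3\ge4$. So as $\kappa\to\infty$, uniformly in $r$, we have $q_1\to0$ and $q_2,q_3=o(q_1)$. It follows that $-\operatorname{Cov}_q(\gamma,\gamma')=q_1(3-r+o(1))$. Also, $\mathbb E_q\gamma'\ge-q_1$ and $-\mathbb E_p\gamma'=p_1-3p_3>0$. Therefore
$$\partial_r\Psi(\kappa,r)\ge q_1\big(\kappa(1-o(1))-1\big)>0 .$$

For $2\le r\le3$, take $\bar u=0.9\kappa$. The normalizing constants of $p_d$ and $q_d$ lie in $[1,8]$. At ratio $r$, we have $q_1\ge\frac38e^{-0.9\kappa}>p_1$ and $q_2\ge\frac38e^{-3.6\kappa}$, while $p_2,p_3=O(e^{-4\kappa})$. Hence
$$\Psi(\bar u,r)\ge4q_2-4p_2-12p_3>0 .$$
At ratio $1/r$, each of $\gamma_1,\gamma_2,\gamma_3$ is at least $5/2$. So $\mathbb E_q\gamma=O(e^{-2.25\kappa})$, while $\mathbb E_p\gamma\ge\frac{15}{16}e^{-2\kappa}$. Hence $\Psi(\bar u,1/r)<0$.

*Step 3: the trajectory leaves the sector.* Start with $\alpha>\beta>0$. Suppose that from some time on, the trajectory stays in the sector $\Sigma=\{\beta<\alpha\le3\beta\}$.

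For $r\in[1/3,3]$, we have $\Psi(0,r)=3-\mathbb E_p\gamma>0$ and $\Psi(\infty,r)=-\mathbb E_p\gamma<0$. By monotonicity and compactness, these signs hold uniformly in $r$ for small and for large $u$. By (9), $u$ therefore stays in a compact subset of $(0,\infty)$. The limit set of the trajectory is then a nonempty compact subset of $\overline\Sigma\setminus\{0\}$. By Step 2, the only equilibrium it can contain is $w^*=(\sqrt\kappa,\sqrt\kappa)$.

We use the Poincaré–Bendixson theorem [19, §7.3] in the following form. A nonempty compact limit set of a smooth planar flow that contains finitely many equilibria is an equilibrium, a periodic orbit, or a union of equilibria and orbits joining them. Moreover, every periodic orbit encloses an equilibrium.

The diagonal is invariant, so $\frac{d}{dt}(\alpha-\beta)=(\alpha-\beta)\,G(\alpha,\beta)$ for a smooth function $G$. The direction transverse to the diagonal is $\delta h=-\delta g=\nabla(x_1x_2x_3)$. Lemma 5.1 gives
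$$G(w^*)=\kappa(1-\rho^2)(2\rho-1)>0 .$$
So only orbits on the diagonal can converge to $w^*$. This excludes the limit set $\{w^*\}$. It also excludes orbits from $w^*$ to itself, because a flow on a line has none. A periodic orbit cannot meet the diagonal, so it would lie in the convex set $\Sigma$ and enclose an equilibrium there. This contradicts Step 2.

Since $\alpha>|\beta|$ at all times, we conclude that $\alpha>\max(3\beta,0)$ at arbitrarily large times. At such a time, (8) shows that each even query $x$ scores its three neighbors strictly above $z=x$. In particular $q(x\mid x)<1/4$, so
$$\mathrm{KL}\big(p(\cdot\mid x)\,\|\,q(\cdot\mid x)\big)\ge p_0\log4-\operatorname{Entropy}\big(p(\cdot\mid x)\big)=\log4-o(1).$$
The same bound holds for odd queries in the other direction. By (5), $L-L^*\ge\log4-o(1)>1$.

*Step 4: general $m$.* Split the attributes into $k$ triples and at most two single attributes. Suppose the encoders are concatenations of encoders of these blocks. Then $\mathrm{Sim}$ is a sum over blocks and $q$ is a product. So the flow acts on each block separately, and the excess loss is additive.

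Start the single attributes at their minimizer. Start all triples at the same point $\alpha>\beta>0$, as close to $w^*$ as we wish. At the times found in Step 3, we have $L-L^*>k$, and every query with at least one even triple is answered wrongly. These queries form a fraction $1-2^{-k}$ of $\Omega$.

At any one such time, the conclusions follow from finitely many strict inequalities. They persist under small changes of the initialization, and under Euler discretization with small $\eta$. This gives the last claim. ∎

## E Variants: Proof of Proposition 4.6

**(1) No stop-gradient.** At a minimizer $q=p$, so the Hessian of $\ell$ is the quadratic form $\mathbb E\operatorname{Var}(\delta\mathrm{Sim}\mid x)$. As in Lemma B.1, the Hessian of $L$ vanishes exactly on the directions for which $\delta\mathrm{Sim}$ is constant.

Comparing Fourier coefficients in (7), these directions are $f(x)=Ex$, $\tilde f(z)=-E^\top z$ for a matrix $E$. In the single-modal case, $E$ must be antisymmetric. So the Hessian is positive semidefinite, and its nullity is the dimension of the set of minimizers. Lemma B.2 applies in the weights $w_S$.

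**(2) Momentum encoders.** The update is
$$h_{t+1}=h_t+\eta\Lambda R(h_t,\bar g_t),\qquad\bar h_{t+1}=(1-\nu)\bar h_t+\nu h_{t+1},$$
and symmetrically for $g$. In an eigenvector with eigenvalue $\zeta>1$, the perturbation of each average is
$$\phi(\zeta)=\frac{\nu\zeta}{\zeta-1+\nu}\in(0,1]$$
times the perturbation of its encoder. In Lemma 5.1, the identity acts on the queries and $N$ acts on the keys. By triangularity, $\zeta$ is an eigenvalue whenever the symmetric matrix
$$\frac{\zeta-1}{\eta}P_2^{-1}+\begin{pmatrix}I&\phi(\zeta)N_2\\\phi(\zeta)N_2&I\end{pmatrix}$$
is singular. At $\zeta=1$, this matrix has a negative eigenvalue by Lemma 5.4. For large $\zeta$, it is positive definite. So it is singular at some $\zeta>1$.

**(3) ReLU encoders.** At the stated point, $\mathrm{Sim}=\sum_a\kappa_a(1+x_az_a)$, so it is a global minimizer by (5). No pre-activation is zero. The update is therefore smooth nearby, and inactive pre-activations do not move.

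Let $f_a(x)$ be $\sqrt{\kappa_a/2}$ times the perturbation of the active neuron $(a,x_a)$ on input $x$. Define $\tilde f_a$ likewise. With $\varepsilon=x\odot z$,
$$\delta\mathrm{Sim}=\sum_a\big(f_a(x)+\tilde f_a(z)\big)(1+\varepsilon_a).$$
As in Lemma 5.1, the linearized update is
$$f_a\leftarrow f_a-\eta\,2^{-m-1}\kappa_a\operatorname{Cov}(\varepsilon_a,\delta\mathrm{Sim}\mid x).$$
Take $f_a=c_ax_1x_2$ for $a=1,2$, take $f_a=0$ otherwise, and let $\tilde f=-f$. Then
$$\delta\mathrm{Sim}=x_1x_2\big[c_1(1+\varepsilon_1)(1-\varepsilon_2)+c_2(1-\varepsilon_1)(1+\varepsilon_2)\big].$$
Exchanging the two encoders shows that the relation $\tilde f=-f$ is preserved. Computing the covariances shows that this two-dimensional space is invariant. On it, $J$ is a positive diagonal matrix times
$$\begin{pmatrix}1-\rho_2&-(1+\rho_2)\\-(1+\rho_1)&1-\rho_1\end{pmatrix}.$$
The determinant is $-2(\rho_1+\rho_2)<0$, so $J$ has a negative real eigenvalue.

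**(4) Normalized embeddings.** Let $C=\sum_a\kappa_a$, and take $\Lambda=\tilde\Lambda=I$. The similarity is the inner product of the embeddings rescaled to norm $\sqrt C$. The minimizer $\Gamma^{1/2}x$ already has this norm. At this point, the derivative of the rescaling is the projection orthogonal to $\Gamma^{1/2}x$. For perturbations with $\langle f(x),x\rangle=\langle\tilde f(x),x\rangle=0$, the linearized update is therefore
$$f\leftarrow f-\eta\big(\Gamma-\Gamma xx^\top\Gamma/C\big)D\,(f+N\tilde f).$$

Write $\rho=0.9$ and $\rho'=0.1$. Take $\tilde f=-f$ and $f_a(x)=c_a\,x_a\,x_1x_2x_3$, where $c_a=1$ for $a\le3$ and $c_a=-1/3$ for the other nine attributes. Since $\sum_ac_a=0$, this perturbation satisfies the constraint. By (4), $f-Nf$ has the same form, with coefficients
$$c'_a=1-2\rho+3\rho^2\rho'\quad(a\le3),\qquad c'_a=-\tfrac13(1-\rho^3)\quad(a>3).$$

On coefficient vectors, $\Gamma-\Gamma xx^\top\Gamma/C$ acts as $\Gamma-\Gamma\mathbf 1\mathbf 1^\top\Gamma/C$. This matrix is positive semidefinite with kernel $\mathbb R\mathbf 1$. It preserves the plane of vectors that are constant on each of the two groups. On that plane it therefore equals $s\,cc^\top$ for some $s>0$. So $(f,-f)$ is an eigenvector of $J$, with eigenvalue
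$$s\,c^\top Dc'=s\big[3(1-\rho^2)(1-2\rho+3\rho^2\rho')+(1-\rho'^2)(1-\rho^3)\big]=-0.0492\,s<0 .$$

With momentum encoders, $N$ is replaced by $\phi(\zeta)N$, as in (2). The same vector remains an eigenvector. Its eigenvalue $e(\zeta)$ is continuous and bounded on $[1,\infty)$, with $e(1)<0$. Hence $\zeta-1+\eta\,e(\zeta)=0$ has a root $\zeta>1$. ∎
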